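# Approximately Solving Two-Agent Finite Horizon Dec-POMDPs with a Nearly Optimal Number of Alternations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In alternating learning for decentralized POMDPs (Dec-POMDPs), one agent freezes its policy while the other estimates reward and transition tables over its own histories. Banerjee, Lyle, Kraemer and Yellamraju bounded the cost of one such turn, and found that two turns can give near-optimal joint policies on benchmarks. We determine how many turns are needed in the worst case. We consider two agents, horizon $T$, $|A|$ actions, $|\Omega|$ observations and an unrestricted finite state space. Computation is free, and the agents may pool what they learn.

For a small constant error, a procedure that keeps only best responses and their values needs a number of turns exponential in $|\Omega|^{T-1}$. A deterministic procedure that keeps exact tables needs $\Theta(|A|^T|\Omega|^{T-1})$ turns. Our main result is a randomized procedure that needs only $|A|^T$ turns, up to a factor polynomial in $T$ and $\log(|A||\Omega|)$. This is optimal up to that factor. The procedure fixes all frozen policies in advance, tolerates sampling error, and estimates the value of every joint policy.

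## 1. INTRODUCTION

Finite horizon Dec-POMDPs model teams of agents that act on private observations, and solving them is NEXP-complete [8]. A standard heuristic lets the agents compute best responses in turn [15]. Banerjee, Lyle, Kraemer and Yellamraju [6] turned it into a learning algorithm, MCQ-ALT. In each turn, the learner estimates the rewards and transitions that it sees under the other agent's frozen policy, and then acts greedily. They bounded the number of episodes in one turn, and tied that bound to the $|\Omega|^{T-1}$ observation sequences that the frozen agent may encounter. They also observed that two turns can be nearly optimal on benchmarks, while noting the risk of local optima.

We ask how far this observation can be turned into a guarantee. Suppose that the frozen policies may be chosen freely, and that the tables of both agents may be kept and combined. How many turns are needed to find a joint policy within $\alpha$ of the *global* optimum?

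Table 1 gives the answers. The number of observation sequences enters the first row exponentially, the second linearly, and the third only through its logarithm.

| Procedure | Lower bound | Upper bound |
|---|---|---|
| Keeps only best responses and their values | $\frac13\exp(\lvert\Omega\rvert^{T-1}/128)-3$ | |
| Keeps tables, deterministic | $\frac1{12}\lvert A\rvert^T\lvert\Omega\rvert^{T-1}-1$ | $2\lvert A\rvert^T\lvert\Omega\rvert^{T-1}$ |
| Keeps tables, randomized | $\frac23\lvert A\rvert^T-1$ | $\lvert A\rvert^T\,\mathrm{poly}(T,\log(\lvert A\rvert\lvert\Omega\rvert))$ |

**Table 1: Worst-case number of turns for two agents, rewards in $[-1,1]$, exact tables, $\alpha=1/16$ and success probability $2/3$. The first two lower bounds use exponentially many states.**

The first row covers MCQ-ALT with exact best responses and any number of random restarts. The upper bound in the second row comes from freezing each policy in a linear basis. It is the only general bound we know of from existing methods.

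Our key contribution is the upper bound in the third row. The span of the frozen policies is then typically a tiny part of the policy space, and the value is not concave. Nevertheless, the tables determine the values of all joint policies to within $\alpha/2$. We also show that stochastic frozen policies can reduce the lower bound in this row by at most a factor $O(T\log|A|)$.

Recent analyses of cooperative learning bound the number of updates or communication rounds needed to reach an approximate equilibrium [3, 18]. An equilibrium can be far from optimal. Technically closer is the study of matrix-vector queries [17], since a turn multiplies the sequence-form value matrix [4] by a policy. Strong results are known for graph Laplacians [12], finite matrix families [2] and known sparsity patterns [14]. Our matrix has none of these structures, and only policy vectors can be queried. Subsampling theorems [1, 7] preserve the optimum of dense or nearly regular constraint problems. We need all values, under arbitrary weights, when the observations themselves depend on the policies.

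Our main tool shows that a linear program estimates every rectangle sum of a nonnegative matrix from a random set of its rows and columns. It is an analogue of cross approximation [10] with no rank assumption. Its proof uses Maurey's sampling argument, in the manner of margin bounds [16]. We read the rows and columns by hashing [9] and by subsampling at geometric rates [11].

## 2. DECENTRALIZED POMDP

We consider two agents with the same action and observation sets. A problem consists of:

- a finite set $S$ of hidden states, with an initial distribution;
- a finite set $A$ of individual actions, $|A|\ge2$, one of which we call $0$;
- a finite set $\Omega$ of individual observations;
- transition probabilities $P(s'|s,\vec a)$ and observation probabilities $O(\vec\omega|s',\vec a)$;
- a common reward $R(s,\vec a)\in[-1,1]$, received at steps $t=0,\dots,T-1$.

A level-$t$ *history* $h$ lists an agent's first $t$ actions and observations. A *policy* maps histories to actions, and is deterministic unless we say otherwise. The expected total reward of a joint policy is $V(\pi,\pi')$. A joint policy is *$\alpha$-optimal* if its value is within $\alpha$ of the maximum.

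A level-$t$ *sequence* is a pair $\sigma=(h,a)$ with $h$ of level $t$. Its *prefixes* are the $t+1$ history-action pairs along it, including $\sigma$ itself. A *leaf* is a sequence of level $T-1$. The number $\beta$ of sequences satisfies
$$|A|^T|\Omega|^{T-1}\le\beta\le2|A|^T|\Omega|^{T-1}.$$
We write $\sigma\in\pi$ if $\pi(h')=a'$ for every prefix $(h',a')$ of $\sigma$. In this way a policy is also a set of sequences.

## 3. REINFORCEMENT LEARNING IN TURNS

Fix the other agent's policy $\pi'$. MCQ-ALT estimates the expected immediate reward $R^*(h,a|\pi')$ and the probability $H^*(h,a,h'|\pi')$ of each next history $h'$. It then chooses actions that maximize
$$Q^*(h,a|\pi')=R^*(h,a|\pi')+\sum_{h'}H^*(h,a,h'|\pi')\max_{a'}Q^*(h',a'|\pi'),$$
where the sum is absent at the last step.

We use an equivalent form of these tables. Let $p(h|\pi')$ be the product of $H^*$ along $h$. This is the probability of the observations in $h$ when the learner executes the actions in $h$. Let $w(h,a|\pi')=p(h|\pi')R^*(h,a|\pi')$, with $w=0$ at unreachable histories. Then
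$$V(\pi,\pi')=\sum_{(h,a)\in\pi}w(h,a|\pi').\tag{1}$$

**Definition 1.** *A* turn *is specified by a learner and a frozen policy $\pi'$ of the other agent. It returns the learner's tables $p(\cdot|\pi')$ and $w(\cdot|\pi')$. It has* accuracy $\xi$ *if every entry is within $\xi$ of its true value. A* procedure *knows $A$, $\Omega$ and $T$. It takes a bounded number of turns, which it may choose adaptively and at random, and outputs a joint policy.*

The errors in a turn may be arbitrary, but may not depend on coins tossed after that turn. We do not require the learner to change after every turn; requiring this at most doubles the count. A procedure sees the tables of both agents. It does not see individual episodes, so it cannot match one agent's histories with the other's, as a centralized learner could.

To implement a turn, let the learner act uniformly at random. For a level-$t$ sequence $(h,a)$, take $|A|^{t+1}$ times the indicator that an episode visits it. This is an unbiased estimate of $p(h|\pi')$. Multiplying it by the reward at step $t$ gives an unbiased estimate of $w(h,a|\pi')$. By Hoeffding's inequality,
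$$O\big(|A|^{2T}\xi^{-2}\ln(\beta/\delta')\big)\tag{2}$$
episodes give accuracy $\xi$ with probability at least $1-\delta'$.

## 4. NEAR-OPTIMAL POLICIES FROM FEW TURNS

### 4.1 The Value Matrix

We first express values as sums over a matrix whose partial row sums can be measured. For a matrix $M$ and index sets $X,Y$, write $M(X,Y)=\sum_{\sigma\in X,\tau\in Y}M_{\sigma\tau}$, and abbreviate $M(\{\sigma\},Y)$ to $M(\sigma,Y)$. Rows belong to agent 1 and columns to agent 2.

For leaves $l,l'$ of the two agents, let $W_{ll'}$ be the probability of their observations when their actions are executed. Let $U_{ll'}$ be $W_{ll'}$ times the conditional expected total reward. Let $\chi_\pi$ be the indicator vector of the leaves in $\pi$. Then
$$|U_{ll'}|\le TW_{ll'},\qquad \chi_\pi^\top W\chi_{\pi'}=1,\qquad\chi_\pi^\top U\chi_{\pi'}=V(\pi,\pi').\tag{3}$$

For $\sigma=(h,a)$, put $\sigma^0=(h,0)$. Let $e_\sigma$ indicate the leaves that have $\sigma$ as a prefix and use action $0$ at all later steps. Put $g_\sigma=e_\sigma$ at level $0$, and $g_\sigma=e_\sigma-e_{\sigma^0}$ at other levels. Put $\bar g_\sigma=e_\sigma+e_{\sigma^0}$ at all levels. Define the $\beta\times\beta$ matrices
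$$M_{\sigma\tau}=\frac{g_\sigma^\top Ug_\tau}{4T^3},\qquad\bar M_{\sigma\tau}=\frac{\bar g_\sigma^\top W\bar g_\tau}{4T^2}.$$

**Lemma 1.** *Let $\pi,\pi'$ be policies.*

*(a) We have $|M_{\sigma\tau}|\le\bar M_{\sigma\tau}\le1$ for all $\sigma,\tau$. Moreover, $\bar M(\pi,\pi')=1$ and $V(\pi,\pi')=4T^3M(\pi,\pi')$.*

*(b) $T+1$ turns of accuracy $\xi$ give $\bar M(\sigma,\pi')$ within $\xi$, for all $\sigma$.*

*(c) For any $J\subseteq\pi'$, at most $2T$ turns of accuracy $\xi$ give $M(\sigma,J)$ within $\beta\xi$, for all $\sigma$.*

*In (b) and (c), agent 1 learns, and the frozen policies depend only on $\pi'$ and $J$. The same statements hold with the agents exchanged.*

**Proof:** Let $\pi^t$ follow $\pi$ before step $t$ and play $0$ from step $t$ on. Summing over the level-$t$ sequences of $\pi$ gives $\sum e_\sigma=\chi_{\pi^{t+1}}$ and $\sum e_{\sigma^0}=\chi_{\pi^t}$. Therefore
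$$\sum_{\sigma\in\pi}g_\sigma=\chi_\pi,\qquad\sum_{\sigma\in\pi}\bar g_\sigma=\sum_{t=0}^{T-1}(\chi_{\pi^{t+1}}+\chi_{\pi^t}).$$
Part (a) follows from (3), since $|g_\sigma|\le\bar g_\sigma$ entrywise and every sequence lies in some policy.

For (b), note that $e_{(h,a)}^\top W\chi_{\pi'}=p(h|\pi')$ for every $a$ and $\pi'$. Hence
$$\bar M((h,a),\pi')=\frac1{2T^2}\sum_{t=0}^{T-1}\big(p(h|\pi'^{\,t+1})+p(h|\pi'^{\,t})\big).$$

For (c), fix $t\ge1$. Let $\pi''$ agree with $\pi'^{\,t}$, except that it follows $\pi'$ at the histories of the level-$t$ sequences in $J$. The sum of $g_\tau$ over these sequences is $\chi_{\pi''}-\chi_{\pi'^{\,t}}$. At level $0$ the sum is $0$ or $\chi_{\pi'^{\,1}}$. Thus $\sum_{\tau\in J}g_\tau$ is a signed sum of at most $2T$ policy vectors, and we freeze each of these policies.

By the same argument, a single $g_\sigma$ is a signed sum of at most two policy vectors. So $4T^3M(\sigma,J)$ is a signed sum of at most $4T$ values. Equation (1) gives each of them within $\beta\xi$. □

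### 4.2 The Algorithm: CROSS-ALT

Suppose that each column is kept with probability $q$. Hashing the kept columns then reveals those entries of a row that are large compared with $q$ times the row's total weight. Large entries can thus be read in many columns, and small entries in few. We slice $M$ by magnitude, and evaluate each slice from the rows and columns in which it can be read.

Given $\alpha,\delta\in(0,1/2]$, let $\epsilon=\alpha/(8000T^3)$. Let $\Lambda$ be the least positive integer for which $\zeta=2^{-\Lambda}$ satisfies
$$100\beta^2\Lambda^3\zeta\le\epsilon^2\delta.\tag{4}$$
Since $T\le\beta$, we have $\Lambda=O(\log(\beta/(\alpha\delta)))$. Set
$$\xi=\zeta^3,\quad\lambda=\frac{2000\Lambda^3}{\epsilon^2},\quad\eta=\frac{\epsilon}{T\Lambda^3},\quad m=2\Lambda|A|^T,\quad b=\Big\lceil\frac{64\Lambda^2\lambda}{\eta\epsilon^2}\Big\rceil.$$
A *rate* is a number $2^{-j}$ with $j\in\{0,\dots,2\Lambda\}$. All turns have accuracy $\xi$, and all measurements use Lemma 1.

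**Algorithm 1** CROSS-ALT$(\alpha,\delta)$

*Stage 1: weights.*

1. Draw policies $\nu_1,\dots,\nu_m$ of agent 2, choosing the action at every history independently and uniformly.
2. Measure $\bar M(\sigma,\nu_i)$ for all $\sigma,i$. Add $2\zeta$ and round up to an integer power of $2$. Call the result $r_i(\sigma)$.
3. Put $r(\sigma,\tau)=\min\{r_i(\sigma):\tau\in\nu_i\}$, and let $i(\sigma,\tau)$ attain the minimum. Abort if some $\tau$ lies in no $\nu_i$.
4. Repeat steps 1–3 with the agents exchanged, obtaining $r'(\sigma,\tau)$.

*Stage 2: entries.*

5. For each rate $q$, form $C_q$ by keeping each column independently with probability $q$.
6. For each $q$ and $i$, do the following $8\Lambda+1$ times. Assign the members of $\nu_i\cap C_q$ independently and uniformly to $b$ buckets. Measure $M(\sigma,J)$ for every bucket $J$ and all $\sigma$.
7. For $\tau\in C_q$, let $\hat M^q_{\sigma\tau}$ be the median of the $8\Lambda+1$ measurements with $i=i(\sigma,\tau)$ and $J\ni\tau$.
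8. Repeat steps 5–7 with the agents exchanged, obtaining row sets $D_q$ and estimates of the entries in these rows.

*Output.*

9. Return a joint policy that maximizes the function $\hat V$ defined in (8) below.

The frozen policies depend only on the coins. The agents therefore need to combine their tables only once, for step 9.

### 4.3 Policy Evaluation

Step 2 guarantees
$$\bar M(\sigma,\nu_i)+\zeta\le r_i(\sigma)\le\min\{2,\ 2\bar M(\sigma,\nu_i)+6\zeta\}.\tag{5}$$
So $r(\sigma,\tau)$ and $r'(\sigma,\tau)$ each take at most $\Lambda+2$ values. We call their pair of values the *class* of the entry $(\sigma,\tau)$.

Define a set of thresholds and a smoothed step function by
$$\mathcal T=\{(1-\epsilon)^j:j\in\mathbb Z,\ 0\le j<\Lambda/\epsilon\},\qquad\phi(u)=\operatorname{median}\{\zeta,\ 2^{\Lambda(u-1)/\epsilon},\ 1\}.$$
A *slice* is specified by a class $(r,r')$, a threshold $\theta\in\mathcal T$ and a sign $\pm$. Its matrix $B$ has $B_{\sigma\tau}=\phi(\pm M_{\sigma\tau}/\theta)$ on the class, and is zero elsewhere. There are at most $16\Lambda^3/\epsilon$ slices.

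For each slice, put $\kappa=\eta r/\theta$ and $\kappa'=\eta r'/\theta$. Let $q$ and $q'$ be the least rates that are at least $\min\{1,\lambda/\kappa\}$ and $\min\{1,\lambda/\kappa'\}$, respectively. The slice's *cross* consists of the columns $C=C_q$ and the rows $D=D_{q'}$.

On the cross, let $\tilde B$ be $e^{\epsilon/4}$ times the formula for $B$, with $M_{\sigma\tau}$ replaced by its Stage 2 estimate at the corresponding rate. Where a row meets a column, either estimate may be used. Write $|x|$ for the $\ell_1$ norm of a vector. For nonnegative vectors $x,y$, define the linear program
$$\Phi(x,y)=\max_{z\ge0,\ \operatorname{supp}z\subseteq D}\Big\{z^\top\tilde By-2\kappa|z|\ :\ (z^\top\tilde B)_\tau\le(x^\top\tilde B)_\tau+2\kappa'\ \text{ for all }\tau\in C\Big\}.\tag{6}$$
It uses only entries on the cross. Informally, $z$ is a combination of sampled rows that replaces $x$, and the sampled columns check that it does not overstate $x$.

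Given $(\pi,\pi')$, consider the entries of $\pi\times\pi'$ that lie in the slice's class. Let $x$ indicate their rows and $y$ their columns. Since $B$ vanishes outside the class,
$$x^\top By=B(\pi,\pi').\tag{7}$$
With these $x$ and $y$ for each slice, we set
$$\hat V(\pi,\pi')=4T^3\sum_{\text{slices}}\pm\,\epsilon\theta\,\Phi(x,y).\tag{8}$$

## 5. ANALYSIS

There are doubly exponentially many joint policies, so we cannot afford a union bound over them. We first analyze a generic sampling process whose guarantee holds for all vectors at once. We then apply it to the slices.

### 5.1 Sampling a Cross

In this subsection, $B\in[0,1]^{d\times d}$ is any matrix, $0<\epsilon\le1/5$, and $\kappa,\kappa'>0$. Also, $\Lambda$ is any integer with $2^\Lambda\ge8d$, and $\lambda=2000\Lambda^3/\epsilon^2$.

**Definition 2.** *A set $C$ of columns is a* $\kappa$-net *for $B$ if the following holds for all vectors $z,z'\ge0$ and all $t\ge0$. If $(z^\top B)_\tau\le(z'^\top B)_\tau+t$ for all $\tau\in C$, then for all $y\in[0,1]^d$,*
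$$(1-\epsilon)z^\top By\le z'^\top By+t|y|+\kappa(|z|+|z'|).$$

**Lemma 2.** *Let $C$ contain each column independently with probability $q\ge\min\{1,\lambda/\kappa\}$. Then $C$ is a $\kappa$-net for $B$ with probability at least $1-2^{-\Lambda}$.*

**Proof:** The case $q=1$ is immediate, so assume $q\ge\lambda/\kappa$. Put $\gamma=\epsilon/24$. For each scale $s\in\{2^{-j}:0\le j<\Lambda\}$, put $n_s=\lceil3\Lambda/(\gamma^2s)\rceil$.

*A small family of sets.* Consider a list of $n_s$ rows, each marked "first" or "second". Let $\hat f$ be the sum of the rows marked first, divided by $n_s$. Define $\hat f'$ likewise from the rows marked second. Let $\mathcal F_s$ consist of the sets
$$\{\tau:\hat f_\tau\le2s,\ \ \hat f_\tau-\hat f'_\tau>u\},\tag{9}$$
over all such lists and all real $u$. Then $|\mathcal F_s|\le(2d)^{n_s}(d+1)\le e^{\Lambda(n_s+1)}$.

A fixed set with at least $\Lambda(n_s+3)/q$ elements misses $C$ with probability at most $e^{-\Lambda(n_s+3)}$. So, except with probability $\Lambda e^{-2\Lambda}\le2^{-\Lambda}$, the following holds at every scale: each set in $\mathcal F_s$ that misses $C$ has fewer than $\Lambda(n_s+3)/q$ elements. Assume this event.

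*Approximating $z$ and $z'$.* Let $z,z',t$ satisfy the hypothesis of Definition 2. The case $z=z'=0$ is trivial, and by homogeneity we may otherwise assume $|z|+|z'|=1$. Put $f=z^\top B$ and $f'=z'^\top B$.

Fix a scale $s$. Draw $n_s$ marked rows independently, taking row $\sigma$ marked first with probability $z_\sigma$ and marked second with probability $z'_\sigma$. By the Chernoff bound, each of the $2d$ inequalities
$$|\hat f_\tau-f_\tau|\le\gamma\max\{f_\tau,s\},\qquad|\hat f'_\tau-f'_\tau|\le\gamma\max\{f'_\tau,s\}\tag{10}$$
fails with probability at most $2e^{-\gamma^2n_ss/3}\le2e^{-\Lambda}$. Hence some list satisfies all of them. Let $F$ be the set (9) for this list, with $u=t+6\gamma s$.

*The set $F$ misses $C$.* If $\tau\in F$, then $\hat f'_\tau<\hat f_\tau\le2s$. By (10), both $f_\tau$ and $f'_\tau$ are at most $3s$. Using (10) again, $f_\tau-f'_\tau>u-6\gamma s=t$. Thus $\tau\notin C$.

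*The set $F$ contains the violations at scale $s$.* Let $\Delta_\tau=(1-\epsilon)f_\tau-f'_\tau-t$. Suppose that $\Delta_\tau>0$ and $s/2<f_\tau\le s$. Then $f'_\tau\le s$, and (10) gives $\hat f_\tau\le2s$ and
$$\hat f_\tau-\hat f'_\tau>t+\epsilon s/2-2\gamma s>u.$$
So $\tau\in F$.

Each such column has $\Delta_\tau\le s$. The columns with $f_\tau\le2^{-\Lambda}$ contribute at most $1$ in total. Therefore
$$\sum_\tau\max\{\Delta_\tau,0\}\le1+\sum_s\frac{s\Lambda(n_s+3)}q\le\frac{1+\Lambda^2(1728\Lambda/\epsilon^2+4)}q\le\frac\lambda q\le\kappa.$$
It follows that $\sum_\tau y_\tau\Delta_\tau\le\kappa$ for every $y\in[0,1]^d$, as required. □

**Theorem 3.** *Let $C$ be a $\kappa$-net for $B$, and let $D$ be a $\kappa'$-net for $B^\top$. Suppose that $B\le\tilde B\le(1+\epsilon)B$ on the columns $C$ and the rows $D$. Then for all $x,y\in[0,1]^d$, the program (6) satisfies*
$$|\Phi(x,y)-x^\top By|\le4\epsilon\,x^\top By+3\kappa|x|+3\kappa'|y|.$$

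**Proof:** Let $z$ be feasible in (6). Then $z^\top B\le(1+\epsilon)x^\top B+2\kappa'$ on $C$. Since $C$ is a net,
$$(1-\epsilon)z^\top By\le(1+\epsilon)x^\top By+2\kappa'|y|+\kappa|z|+(1+\epsilon)\kappa|x|.$$
Multiply by $(1+\epsilon)/(1-\epsilon)\le3/2$, and use $(1+\epsilon)^2/(1-\epsilon)\le1+4\epsilon\le2$. This gives
$$z^\top\tilde By-2\kappa|z|\le(1+4\epsilon)x^\top By+2\kappa|x|+3\kappa'|y|,$$
which is the upper bound.

The program is therefore bounded, and $z=0$ is feasible. By linear programming duality, there is $v\ge0$ supported on $C$ such that
$$\Phi(x,y)=x^\top\tilde Bv+2\kappa'|v|,\qquad(\tilde By)_\sigma\le(\tilde Bv)_\sigma+2\kappa\quad\text{for all }\sigma\in D.$$
Thus $By\le(1+\epsilon)Bv+2\kappa$ on $D$. Since $D$ is a net for $B^\top$,
$$\begin{aligned}(1-\epsilon)x^\top By&\le(1+\epsilon)x^\top Bv+2\kappa|x|+\kappa'|y|+(1+\epsilon)\kappa'|v|\\&\le(1+\epsilon)\Phi(x,y)+2\kappa|x|+\kappa'|y|.\end{aligned}$$
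Dividing by $1+\epsilon$ gives $\Phi(x,y)\ge(1-2\epsilon)x^\top By-2\kappa|x|-\kappa'|y|$. □

### 5.2 Derivation of the Number of Turns

We return to the parameters of Section 4.2. The next lemma controls the terms $\kappa|x|$ and $\kappa'|y|$. It uses the tree structure of policies, and allows the observations to depend arbitrarily on the actions.

**Lemma 4.** *With probability at least $1-\beta^2\zeta$, step 3 does not abort, and all policies $\pi,\pi'$ satisfy*
$$\sum_{\sigma\in\pi}\max_{\tau\in\pi'}r(\sigma,\tau)\le9T.$$

**Proof:** Let $\nu$ be a uniformly random policy, and put $\mu(\sigma,\tau)=E[\bar M(\sigma,\nu)\mid\tau\in\nu]$. We have $\Pr(\tau\in\nu)\ge|A|^{-T}$. By Markov's inequality, each $\nu_i$ contains $\tau$ and satisfies $\bar M(\sigma,\nu_i)\le2\mu(\sigma,\tau)$ with probability at least $|A|^{-T}/2$. The probability that no $\nu_i$ does so is at most $e^{-\Lambda}\le\zeta$. By (5) and a union bound, with the stated probability,
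$$r(\sigma,\tau)\le4\mu(\sigma,\tau)+6\zeta\quad\text{for all }\sigma,\tau.$$

Fix $\pi'$. Let $\nu^{(t)}$ follow $\pi'$ before step $t$, and follow $\nu$ from step $t$ on. Take $\tau\in\pi'$. Let $\tau'$ be any sequence, with $j$ prefixes, of which exactly $t$ are also prefixes of $\tau$. The shared prefixes are the first $t$, and $\pi'$ plays them.

Condition on $\tau\in\nu$. Each remaining prefix of $\tau'$ either contradicts the conditioning, or prescribes the action at a history that the conditioning leaves free. Therefore
$$\Pr(\tau'\in\nu\mid\tau\in\nu)\le|A|^{-(j-t)}=\Pr(\tau'\in\nu^{(t)}).$$
Since $\bar M\ge0$, this implies
$$\max_{\tau\in\pi'}\mu(\sigma,\tau)\le\sum_{t=0}^TE\big[\bar M(\sigma,\nu^{(t)})\big].$$
By Lemma 1(a), the right side sums to $T+1$ over $\sigma\in\pi$. The sum in the lemma is thus at most $4(T+1)+6\beta\zeta\le9T$. □

**Lemma 5.** *Fix any outcome of Stage 1 that does not abort. With probability at least $1-12\beta^2\Lambda\zeta$, all rates $q$, rows $\sigma$ and columns $\tau\in C_q$ satisfy*
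$$|\hat M^q_{\sigma\tau}-M_{\sigma\tau}|\le\frac{4\Lambda q\,r(\sigma,\tau)}b+\beta\xi.$$

**Proof:** Fix $q,\sigma,\tau$, and write $i=i(\sigma,\tau)$ and $r=r(\sigma,\tau)$. Give each $\tau'\in\nu_i$ the weight $u_{\tau'}=\min\{1,|M_{\sigma\tau'}|/(qr)\}$. Let $Y$ be the total weight of $\nu_i\cap C_q$.

By (5), $E[Y]\le1$. Since $2^u\le1+u$ on $[0,1]$, we get $E[2^Y]\le\prod_{\tau'}(1+qu_{\tau'})\le e$. Hence $\Pr(Y>\Lambda)\le3\zeta$.

Now fix $C_q$ with $\tau\in C_q$ and $Y\le\Lambda$. In one repetition, Markov's inequality shows that the other members of $\tau$'s bucket have total weight at most $4\Lambda/b$, with probability at least $3/4$. Since $4\Lambda/b<1$, none of their weights is then truncated. Their entries therefore sum in absolute value to at most $4\Lambda qr/b$. The measurement adds an error of at most $\beta\xi$.

By Hoeffding's inequality, a majority of the $8\Lambda+1$ repetitions are this accurate, except with probability $e^{-\Lambda}\le\zeta$. In that case the median is equally accurate. There are at most $3\beta^2\Lambda$ triples $(q,\sigma,\tau)$, so a union bound completes the proof. □

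**Theorem 6.** *Let $\alpha,\delta\in(0,1/2]$. In every two-agent Dec-POMDP as in Section 2, CROSS-ALT takes*
$$O\big(|A|^TT^2\Lambda^{11}/\epsilon^5\big)=|A|^T\cdot\mathrm{poly}\big(T,\ \log(|A||\Omega|/\delta),\ 1/\alpha\big)$$
*turns of accuracy $\xi$, where $1/\xi=\mathrm{poly}(\beta,1/\alpha,1/\delta)$. Its frozen policies are deterministic and are chosen without using any table. With probability at least $1-\delta$,*
$$|\hat V(\pi,\pi')-V(\pi,\pi')|\le\alpha/2\quad\text{for all policies }\pi,\pi',$$
*and hence its output is $\alpha$-optimal.*

**Proof:** Each agent learns in at most $m(T+1)+2Tmb(2\Lambda+1)(8\Lambda+1)$ turns. Since $b=O(T\Lambda^8/\epsilon^5)$, this gives the count.

*The good event.* The slices and their rates are determined by Stage 1, so they are independent of the sets $C_q$ and $D_q$. Apply Lemmas 4 and 5 to both agents. Apply Lemma 2, with $d=\beta$, to every slice and its transpose. By (4), the total failure probability is at most
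$$2\beta^2\zeta+24\beta^2\Lambda\zeta+32\Lambda^3\zeta/\epsilon\le\delta.$$
Assume that none of these lemmas fails.

*The crosses are read accurately.* Fix a slice. Since $1-\epsilon\ge4^{-\epsilon}$, its threshold satisfies $\theta\ge\zeta^2$. Then $\lambda/\kappa\ge\theta\ge\zeta^2$, and $\zeta^2$ is the least rate. So $q\le2\lambda/\kappa=2\lambda\theta/(\eta r)$. By Lemma 5 and (4), each entry of the class in a column of $C$ is estimated with error at most
$$\frac{8\Lambda\lambda\theta}{\eta b}+\beta\zeta^3\le\frac{\epsilon^2\theta}{8\Lambda}+\frac{\epsilon^2\theta}{8\Lambda}.$$
The same bound holds in the rows of $D$.

The function $\ln\phi$ is $(\Lambda/\epsilon)$-Lipschitz. Substituting the estimate therefore changes $\ln\phi(\pm M_{\sigma\tau}/\theta)$ by at most $\epsilon/4$. Thus $B\le\tilde B\le e^{\epsilon/2}B\le(1+\epsilon)B$ on the cross, and Theorem 3 applies.

*The slices add up to $M$.* Put $G(u)=\sum_{\theta\in\mathcal T}\epsilon\theta\,\phi(u/\theta)$ and $u_+=\max\{u,0\}$. We have
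$$\mathbf 1[u\ge1]\le\phi(u)\le\mathbf 1[u>1-\epsilon]+\zeta.$$
Also $\sum_{j\ge j_0}\epsilon(1-\epsilon)^j=(1-\epsilon)^{j_0}$, and the terms with $j\ge\Lambda/\epsilon$ sum to at most $\zeta$. For $u\in[-1,1]$, these facts give
$$(1-\epsilon)u_+-\zeta\le G(u)\le\frac{u_+}{1-\epsilon}+\zeta.$$
Hence $|G(u)-u_+|\le2\epsilon u_++\zeta$.

Fix $\pi,\pi'$. Apply this bound to $u=\pm M_{\sigma\tau}$ and sum over $\pi\times\pi'$. Each entry lies in one class, the numbers $|M_{\sigma\tau}|$ sum to at most $1$, and $\beta^2\zeta\le\epsilon$. Therefore
$$\Big|\sum_{\text{slices}}\pm\epsilon\theta B(\pi,\pi')-M(\pi,\pi')\Big|\le4\epsilon,\qquad\sum_{\text{slices}}\epsilon\theta B(\pi,\pi')\le1+4\epsilon\le2.\tag{11}$$

*The total error.* In a slice of class $(r,r')$, each row $\sigma$ marked by $x$ lies in $\pi$ and has $\max_{\tau\in\pi'}r(\sigma,\tau)\ge r$. Lemma 4 gives $r|x|\le9T$, and symmetrically $r'|y|\le9T$. By Theorem 3 and (7),
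$$\epsilon\theta\,|\Phi(x,y)-B(\pi,\pi')|\le4\epsilon\cdot\epsilon\theta B(\pi,\pi')+54\epsilon\eta T.$$
Sum over the at most $16\Lambda^3/\epsilon$ slices, and use (11) and Lemma 1(a). We obtain
$$\frac{|\hat V(\pi,\pi')-V(\pi,\pi')|}{4T^3}\le4\epsilon+8\epsilon+864\eta T\Lambda^3=876\epsilon.$$
Since $\epsilon=\alpha/(8000T^3)$, the error in $\hat V$ is at most $\alpha/2$. □

By (2), all the turns can be implemented with $\mathrm{poly}(\beta,1/\alpha,1/\delta)$ episodes in total, at the cost of a further $\delta$ in failure probability. The theorem therefore does not rely on exact real arithmetic. Neither count depends on $|S|$ or on a minimum reachability.

## 6. LOWER BOUNDS

All lower bounds hold for exact tables. We say that a procedure *solves to within $\alpha$* if its output is $\alpha$-optimal with probability at least $2/3$ in every Dec-POMDP with the given $A$, $\Omega$ and $T$. We write $k$ for its number of turns, and $L=|A|^T$. In every construction, only the last step is rewarded.

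### 6.1 Randomized Procedures

The first part below is the usual combination lock, as in [13]. A frozen agent that acts at random defeats this lock when tables are exact. The second part covers such agents, using an argument from adaptive sensing [5].

**Theorem 7.** *Let $\alpha<1/4$, and suppose that a procedure solves to within $\alpha$.*

*(a) If its frozen policies are deterministic, then $k\ge\frac23L-1$. Problems with $T+1$ states suffice for this bound.*

*(b) If its frozen policies may be stochastic and $L\ge4$, then $k\ge L/(128\ln L)$. This bound uses exponentially many states.*

**Proof:** Let the observations be constant. A policy then plays a string in $A^T$, and a stochastic policy plays a distribution over strings. Choose secret strings $I,J\in A^T$ independently and uniformly.

(a) The state records the current step as long as the agents have played $I$ and $J$, and otherwise moves to a sink. The final reward is $1$ if both strings were played in full, and $0$ otherwise.

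Fix the procedure's coins, and run it with all rewards zero. The true run is the same unless one of these $k$ frozen policies plays its agent's secret string. If the run is the same, it succeeds only if its output plays $I$. The success probability, averaged over the coins and over $I,J$, is thus at most $(k+1)/L$.

(b) The state records all past actions. The final reward is the entry, indexed by the two strings played, of the $L\times L$ matrix $\Gamma=Z+\frac12E_{IJ}$. Here $E_{IJ}$ has a single $1$ at $(I,J)$, and $Z$ has independent centered Gaussian entries of variance $s^2=1/(512\ln L)$.

With probability at least $1-2L^{-2}$, all entries of $Z$ lie in $[-1/8,1/8]$. The rewards are then legal, and only $(I,J)$ is $\alpha$-optimal. Extend the procedure arbitrarily to other matrices, stopping after at most $k$ turns. It outputs $(I,J)$ with probability at least $\frac23(1-2L^{-2})\ge7/12$.

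A turn reveals only a product $\Gamma y$ or $\Gamma^\top x$, which consists of $L$ linear functionals of $\Gamma$. Discard the functionals spanned by earlier ones, and orthonormalize the rest. This gives at most $kL$ adaptively chosen orthonormal matrices $F_j$. Their inner products with $\Gamma$, together with the coins, determine the run.

Let $P_{IJ}$ be the law of the run given $(I,J)$, and let $P_0$ be its law when $\Gamma=Z$. Given the past, $\langle F_j,\Gamma\rangle$ is Gaussian with variance $s^2$. Its mean is $(F_j)_{IJ}/2$ under $P_{IJ}$, and $0$ under $P_0$. The chain rule gives
$$\frac1{L^2}\sum_{I,J}\mathrm{KL}(P_0\|P_{IJ})=\frac1{8s^2L^2}\,E_0\sum_j\sum_{I,J}(F_j)_{IJ}^2\le\frac{64k\ln L}L.$$
By Pinsker's and Jensen's inequalities, the output is $(I,J)$ with probability at most $L^{-2}+\sqrt{32k\ln L/L}$. Since $7/12-1/16>1/2$, the claim follows. □

### 6.2 Deterministic Procedures

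The next result shows that the random choices in CROSS-ALT are necessary.

**Theorem 8.** *Let $\alpha<1/4$. A deterministic procedure that solves to within $\alpha$ has $k>\beta/12-1$, even if it is adaptive and freezes stochastic policies. This bound uses exponentially many states. Conversely, $\beta$ exact turns suffice for a deterministic procedure to find an optimal joint policy.*

**Proof:** For the converse, freeze policies whose vectors $\chi_{\pi'}$ form a basis of the span of all such vectors. There are at most $\beta$ of them. By (1) and (3), their tables determine $V$.

For the lower bound, let all observations be independent and uniform, and let the state record both histories. At leaves $l,l'$, the reward is $u(l)v(l')$, where $u$ and $v$ take values in $[-1,1]$. Let $\bar u(\pi)$ be the expectation of $u$ under $\pi$, and define $\bar v(\pi')$ likewise. Then $V(\pi,\pi')=\bar u(\pi)\bar v(\pi')$.

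Put $n=\lfloor|A|/2\rfloor(|A||\Omega|)^{T-1}\ge\beta/6$, and suppose that $k+1\le n/2$. Run the procedure with all rewards zero. At most $n/2$ policies of each agent are frozen or output in this run.

At each last-step history, group the actions into $\lfloor|A|/2\rfloor$ pairs. Require $u$ to take opposite values on each pair, and to vanish on any leftover action. Such functions form a cube $[-1,1]^n$. Impose $\bar u(\pi)=0$ for every policy of agent 1 in the run. These are at most $n/2$ homogeneous linear equations, so they cut out a nonempty polytope.

Choose $u$ at a vertex of this polytope. At least $n/2$ of its coordinates are $\pm1$. Hence $\max_au(h,a)=1$ for at least half of the last-step histories, and $\max_au(h,a)\ge0$ for all of them. Acting uniformly until the last step and then greedily gives $\bar u\ge1/2$. Some deterministic policy does at least as well. Construct $v$ in the same way for agent 2.

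The optimum is now at least $1/4$. Every frozen policy in the run has $\bar u=0$ or $\bar v=0$, so all its reward tables are still zero. The tables $p$ are unchanged. The procedure therefore repeats the same run, and outputs a joint policy of value $0$. □

### 6.3 Procedures That Keep Only Best Responses

In a *best response procedure*, a turn returns only a policy that is greedy for $Q^*$ at every history, together with its value. Ties are broken by a rule that depends only on the history, the tied actions and the procedure's coins. This class includes MCQ-ALT with exact tables, under any restart rule based on the policies and values seen so far.

**Theorem 9.** *A best response procedure that solves to within $1/16$ has*
$$k\ge\tfrac13\exp\big(|\Omega|^{T-1}/128\big)-3,$$
*even if it is randomized, adaptive, and freezes stochastic policies. This bound uses exponentially many states.*

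**Proof:** Use the same states and observations as in Theorem 8, and put $n=|\Omega|^{T-1}$. Draw $u,v:\Omega^{T-1}\to\{-1,1\}$ independently and uniformly. Let $\omega,\omega'$ be the agents' observation strings. Let $x,y\in\{0,1\}$ indicate that their respective last actions differ from $0$. The final reward is
$$\frac{2-x-y}8+xy\,u(\omega)v(\omega').$$
Put $\bar u(\pi)=E[xu(\omega)]$ and $\bar v(\pi')=E[yv(\omega')]$. Then
$$V(\pi,\pi')=\frac{2-E[x]-E[y]}8+\bar u(\pi)\bar v(\pi').\tag{12}$$

Suppose that $\pi'$ is frozen and $|\bar v(\pi')|<1/8$. At every last-step history, action $0$ is then the unique greedy action, and its value is $(2-E[y])/8$. All earlier actions tie. The turn therefore returns the same answer as it would with $u=v=0$. The same holds with the agents exchanged.

Fix the coins, and run the procedure with $u=v=0$. This gives $k$ frozen policies and two output policies. For each of them, $\bar u$ or $\bar v$ is an average of $n$ independent centered terms in $[-1,1]$. By Hoeffding's inequality, all these averages are below $1/8$ in absolute value, except with probability $2(k+2)e^{-n/128}$. In that case the true run is the same, and by (12) its output has value at most $1/4+1/64=68/256$.

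Except with probability $2e^{-n/128}$, each of $u$ and $v$ equals $1$ on at least $7/16$ of the strings. Let each agent play a nonzero last action exactly on those strings. By (12), this has value at least $9/64+(7/16)^2=85/256$.

The gap exceeds $1/16$. The average success probability is thus at most $(2k+6)e^{-n/128}$, and this must be at least $2/3$. □

This problem also defeats the learned initial policy of [6, Section 6.1], which ignores observations. Suppose that the means of $u$ and $v$ are both below $1/8$ in absolute value. Then every policy that ignores observations has $|\bar u|<1/8$ or $|\bar v|<1/8$, as appropriate. Exact alternation from such a policy ends at value $1/4$, while the optimum is at least $85/256$.

## 7. CONCLUSION

For two agents that may pool their tables, about $|A|^T$ turns are necessary and sufficient to find a near-optimal joint policy in the worst case. The tables that MCQ-ALT already estimates contain enough information for this. Over unrestricted state spaces, two changes are needed. Keeping only best responses and their values makes the count exponential in $|\Omega|^{T-1}$. Choosing the frozen policies deterministically makes it linear in $|\Omega|^{T-1}$.

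These results concern the number of turns. The polynomial factors in Theorem 6 and in its episode count are large, and we have not optimized them. One value of $\hat V$ requires only linear programs of size polynomial in $\beta$, but we give no efficient way to maximize $\hat V$. It remains open whether the final exchange of tables can be avoided, and whether a polylogarithmic dependence on $|\Omega|$ is possible with three or more agents.
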